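# A sharp bandwidth threshold for the validity of the local linear semivariogram of a Gaussian field

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the local linear semivariogram is conditionally negative definite without any correction, on a fixed range of lags. The field is isotropic and Gaussian, with a semivariogram of the same regularity as the exponential model, and is observed at random locations in an increasing domain of $\mathbb R^d$. For smooth kernels, under polynomial rate conditions and a sign condition at the origin, the probability of validity passes from 0 to 1 as $Nh^{d+3}/\log(1/h)$ crosses an explicit constant. Here $h$ is the bandwidth and $N$ is proportional to the expected number of close pairs. With the Epanechnikov kernel, $d\ge2$ and $h$ at most half the range of lags, the estimator is almost surely not valid.

*Keywords:* Conditional negative definiteness; Isotropy; Local regression; Phase transition; Variogram

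## 1. Introduction

Let $Z$ be an isotropic random field on $\mathbb R^d$ with semivariogram $\gamma$, so that $\mathrm{Var}[Z(x)-Z(y)]=2\gamma(\|x-y\|)$ for $x\ne y$. A function $g$ used in place of $\gamma$ gives nonnegative prediction variances when it is conditionally negative definite, that is,

$$\sum_{i\ne j}a_ia_j\,g(\|y_i-y_j\|)\le0 \tag{1}$$

for every finite set of distinct points $y_i\in\mathbb R^d$ and all real $a_i$ with $\sum a_i=0$.

Given data $Z_1,\dots,Z_n$ at locations $x_1,\dots,x_n$, put $r_{ij}=\|x_i-x_j\|$. The local linear semivariogram $\tilde\gamma_h(s)$ of García-Soidán et al. (2003) is the intercept $b_0$ obtained by minimizing

$$\sum_{i<j}\Big[\tfrac12(Z_i-Z_j)^2-b_0-b_1(r_{ij}-s)\Big]^2K\Big(\frac{r_{ij}-s}{h}\Big). \tag{2}$$

We use distinct pairs only, so that $\tilde\gamma_h(0)$ estimates the nugget effect. The original definition also contains the terms $i=j$, which have no effect at a fixed positive lag once $h$ is small.

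Nothing in (2) enforces (1). For this reason García-Soidán et al. (2003) follow the smoothing by a version of the fit of Shapiro and Botha (1991). Similarly, Hall et al. (1994) and Hall and Patil (1994) correct their kernel covariance estimators by truncating the Fourier transform. Further corrections are reviewed in Bilchouris and Olenko (2024). To our knowledge, the probability that a correction is needed has not been determined for any of these kernel estimators.

The purpose of this paper is to find the limit of that probability for $\tilde\gamma_h$. Under the hypotheses of Section 2, there is a sharp threshold at bandwidths of order $(N^{-1}\log N)^{1/(d+3)}$, where $N$ measures the number of close pairs. One consequence concerns the rates recommended in García-Soidán et al. (2003). At those rates, for an exponential semivariogram and a smooth kernel, the correction is asymptotically unnecessary in the plane and necessary in three dimensions.

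The closest results concern regularly spaced time series. Banded autocovariance matrices are consistent in operator norm (McMurry and Politis, 2010; Xiao and Wu, 2012), and so they are positive definite with probability tending to one if the spectral density is bounded away from zero. This argument is not available for continuous lags. The spectral density then tends to zero, and there are invalid functions uniformly close to $\gamma$.

The threshold comes instead from a competition at high frequencies. The radial spectral density of $\gamma$ decays like $t^{-2}$, while the estimation error contributes a term of size $N^{-1/2}t^{(d-1)/2}\hat K(ht)$. A negative value of their sum does not yet imply invalidity, because the estimator may be continued freely beyond the largest lag. Accounting for this freedom leads to a weighted form of an extremal problem of Garsia et al. (1969). The unweighted problem gives the top eigenvalue of a random Toeplitz matrix, as shown by Sen and Virág (2013); see also Onatski (2025). From Sen and Virág we borrow the idea of localizing in frequency. In our setting the responses are dependent, the weights are random, the dimension is arbitrary and there is a boundary layer at lag zero.

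Section 2 lists the hypotheses, Section 3 states and discusses the results, and the appendix contains the proofs.

## 2. Notation and technical details

Fix $d\ge1$ and a largest lag $R>0$, and put $\nu=(d-1)/2$ and $m=\lceil(d+3)/2\rceil$. Let $\Omega(x)=E\cos(x\vartheta_1)$, where $\vartheta$ is uniform on the unit sphere of $\mathbb R^d$, and let $A_d$ be the area of that sphere.

We call $\tilde\gamma_h$ *well defined* on an interval if (2) has a unique minimizer at each of its points. We call it *valid on* $[0,R]$ if it is well defined there and agrees on $(0,R]$ with a continuous function on $(0,\infty)$ that satisfies (1).

The first hypothesis concerns the kernel.

**(S1)** $K$ is a symmetric density that vanishes outside $[-1,1]$ and has $m-1$ continuous derivatives on $\mathbb R$. Moreover, $K^{(m-1)}$ is the integral of a function of bounded variation.

The kernels proportional to $(1-z^2)_+^k$ satisfy (S1) for $k\ge m$. For $d\le3$ this includes the triweight kernel. The next two hypotheses describe the field.

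**(S2)** $Z_i=Y(x_i)+\epsilon_i$, where $Y$ is a centered stationary Gaussian field and the $\epsilon_i$ are independent $N(0,\tau)$ variables, $\tau\ge0$, independent of $Y$. The covariance of $Y$ is $C_Y(s)=\int_0^\infty\Omega(st)F(t)\,dt$, where $t^{1-d}F(t)$ is continuous and positive on $[0,\infty)$ and $t^2F(t)\to b\in(0,\infty)$ as $t\to\infty$.

**(S3)** $\gamma(s)=\tau+C_Y(0)-C_Y(s)$ is infinitely differentiable on $[0,R_0]$ for some $R_0>R$.

Values and derivatives of $\gamma$ at 0 are taken from the right. The exponential model, with or without a nugget effect, satisfies both conditions. By dominated convergence, $\gamma'(0)=b\int_0^\infty(1-\Omega(v))v^{-2}dv=\frac12\pi b\,E|\vartheta_1|$, and so

$$b=\frac{2\,\Gamma(\nu+1)}{\sqrt\pi\,\Gamma(d/2)}\,\gamma'(0). \tag{3}$$

The design is random, as in Hall et al. (1994) and García-Soidán et al. (2003).

**(S4)** $x_i=\lambda U_i$, where $\lambda=\lambda_n$ and the $U_i$ are a random sample, independent of $Y$ and the $\epsilon_i$, from a fixed bounded density $f_0$ with bounded support.

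**(S5)** Let $f_1$ be the density of $U_1-U_2$. Its mean $\bar f_1(r)$ over the sphere of radius $r$ is infinitely differentiable on $[0,r_0]$ for some $r_0>0$.

Uniform densities on boxes and on balls satisfy (S5). Our last hypothesis concerns the rates.

**(S6)** $\lambda^d=O(n)$ and, for some $\eta_0>0$ and all large $n$,
$$\min\{h^{-1},\ nh^d,\ \lambda^dh^2,\ \lambda^{2d}/n\}\ge n^{\eta_0}.$$

The expected number of pairs with $r_{ij}\in dr$ is $Nf_\lambda(r)\,dr$, where

$$N=\binom n2A_df_1(0)\lambda^{-d},\qquad f_\lambda(r)=r^{d-1}\,\frac{\bar f_1(r/\lambda)}{f_1(0)}\,1_{\{r>0\}}.$$

Finally, write $\hat K(v)=\int K(z)\cos(vz)\,dz$ and define

$$M_K=\max_{v>0}v^{(d+3)/2}|\hat K(v)|,\qquad V(R)=\sup_\psi\int_0^R\gamma(r)^2|\psi(r)|^2dr,$$

where $\psi$ ranges over the characteristic functions on $\mathbb R$ that vanish outside $[-R,R]$. Rescaling the integral to $[0,1]$ shows that $V$ is continuous in $R$.

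## 3. Main results

The first theorem locates the bandwidth at which the estimator becomes valid.

**Theorem 3.1.** *Assume* (S1)–(S6), *and put*

$$\theta_n=\frac{Nh^{d+3}}{\log(1/h)},\qquad \theta^*=\frac{2^{2-d}\,M_K^2\,V(R)}{\Gamma\big(\frac{d+1}2\big)^2\,\gamma'(0)^2}.$$

(a) *If $\liminf\theta_n>\theta^*$, and either $\tau>0$ or $\gamma''(0)<0$, then $\tilde\gamma_h$ is valid on $[0,R]$ with probability tending to one.*

(b) *If $\limsup\theta_n<\theta^*$, then with probability tending to one $\tilde\gamma_h$ is well defined on $[0,R]$ and violates* (1) *on a finite set of diameter less than $R$.*

The proof occupies Sections A.1–A.3.

**Remark 3.2.** The critical bandwidth satisfies (S6) for every $d$ when $\lambda^d\asymp n$, and for every $d\ge2$ when $\lambda^d\asymp nh$. Garsia et al. (1969) found that $\sup\int_{-1}^1|\psi|^2=0.6869\ldots$ over the characteristic functions vanishing outside $[-1,1]$. Together with the choice of a triangular $\psi$, this gives

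$$\int_0^R\gamma(r)^2(1-r/R)^2dr\le V(R)\le0.3435\,R\max_{[0,R]}\gamma^2.$$

**Remark 3.3.** The sign condition in (a) cannot be dropped. Let $c_k=\int_0^1z^{k+d-1}K(z)\,dz$. We prove in Section A.3 that, if $\tau=0$ and $Nh^{d+2}\to\infty$, then

$$h^{-2}\tilde\gamma_h(0)\to\frac{c_2^2-c_1c_3}{2(c_0c_2-c_1^2)}\,\gamma''(0)\quad\text{in probability}. \tag{4}$$

The fraction is negative by the Cauchy–Schwarz inequality. Hence, if $\tau=0$ and $\gamma''(0)>0$, the estimator takes negative values near the origin.

We now specialize to constant bandwidths of order $n^{-1/5}$. García-Soidán et al. (2003) obtain this order by minimizing the asymptotic mean squared error when $\lambda^d\asymp nh$.

**Corollary 3.4.** *Assume* (S1)–(S5), *with $\tau>0$ or $\gamma''(0)<0$, and let $h\asymp n^{-1/5}$. The probability that $\tilde\gamma_h$ is valid on $[0,R]$ has the following limits.*

| Design | $d=1$ | $d=2$ | $d=3,4$ |
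|---|---|---|---|
| $\lambda^d\asymp nh$ | 1 | 1 | 0 |
| $\lambda^d\asymp n$ | 1 | 0 | 0 |

Indeed, (S6) holds in all these cases, and $\theta_n$ is of order $n^{(3-d)/5}/\log n$ in the first row and $n^{(2-d)/5}/\log n$ in the second. Thus the logarithm alone decides the case $d=3$ of the first row and the case $d=2$ of the second.

**Remark 3.5.** The proof uses the small boundary bias of local linear fitting. Near the origin the bias is $O(h^2)$, which is negligible against the increment $\gamma(h)-\gamma(0)\asymp h$. The Nadaraya–Watson semivariogram has a boundary bias of order $h$, and Theorem 3.1 makes no claim about it.

Some smoothness of the kernel is also necessary, as the next result shows for every sample size.

**Theorem 3.6.** *Assume* (S2) *and* (S4), *and let $2h\le R$. Let $K$ be proportional to $(1-z^2)_+^k$ for an integer $k$ with $1\le k<(d+1)/2$. Then the probability that $\tilde\gamma_h$ is valid on $[0,R]$ is zero.*

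The proof is given in Section A.4.

**Remark 3.7.** In the plane, under the conditions of the first row of Corollary 3.4, the triweight kernel gives a valid estimator with probability tending to one. The Epanechnikov kernel does so with probability zero. Among the exponents $k\ge1$, only $k=m-1$ is covered by neither theorem. For $d=2,3$ this is the biweight kernel.

## Appendix A.

The letters $C$ and $c$ denote positive constants independent of $n$, and "w.h.p." means with probability tending to one. Put

$$L=\log(1/h)\asymp\log n,\qquad \Theta=(Nh^{d+3})^{-1/2},\qquad \rho=n\lambda^{-d}\ge c,$$

so that $N\asymp n\rho$.

By the asymptotic expansion of Bessel functions, for $x\ge0$ we may write

$$\Omega(x)=\mathrm{Re}\,[\omega(x)e^{ix}],\qquad|\omega^{(j)}(x)|\le C_j(1+x)^{-\nu-j},\qquad \lim_{x\to\infty}x^\nu\omega(x)=\beta e^{-i\pi\nu/2}, \tag{A.1}$$

where $\beta=2^\nu\Gamma(d/2)/\sqrt\pi$. We also need the following standard bound. If $\alpha$ vanishes beyond a fixed point and $|\alpha^{(j)}(r)|\le C_jr^{\mu-j}$ on $(0,\infty)$ for all $j$, with $\mu\ge0$, then

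$$\Big|\int_0^\infty\alpha(r)e^{ivr}dr\Big|\le C(1+|v|)^{-\mu-1}. \tag{A.2}$$

To see this, split the integral smoothly at $r=1/|v|$ and integrate the outer part by parts more than $\mu+1$ times.

For a continuous function $e$ on $[0,\infty)$ with bounded support, define

$$\mathcal He(t)=\beta_1t^{d-1}\int_0^\infty e(s)\Omega(st)s^{d-1}ds,\qquad \|e\|_*=\sup_{t>0}t^2|\mathcal He(t)|,$$

where $\beta_1=2/(\pi\beta^2)$. If $\|e\|_*<\infty$, Fourier inversion gives $e(s)=\int_0^\infty\Omega(st)\mathcal He(t)\,dt$. Below, a bound on $e^{(m)}$ means that $e^{(m-1)}$ is Lipschitz on $[0,\infty)$ and that the bound holds almost everywhere.

We begin with three lemmas.

**Lemma A.1.** *Let $s\ge0$ and $\ell>0$. If $e$ vanishes outside $[s,s+4\ell]$ and $|e^{(j)}|\le\ell^{-j}$ for $0\le j\le m$, then $\|e\|_*\le C\ell^{-\nu-1}(s+\ell)^\nu$.*

*Proof.* By scaling, take $\ell=1$. For $t\le1$, use $|\Omega(rt)|\le C(rt)^{-\nu}$. For $t\ge1$ and $s\ge1$, insert (A.1) and integrate by parts $m$ times, recalling that $m\ge\nu+2$.

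For $t\ge1$ and $s<1$, take a smooth cutoff $\chi_0$ equal to 1 near 0. Write $e=\chi_0(r)\sum_{k<m}e^{(k)}(0)r^k/k!+\tilde e$, so that $|\tilde e^{(j)}(r)|\le Cr^{m-j}$. Consider the contribution of each term to $\int e(r)\Omega(rt)r^{d-1}dr$. That of $k=0$ decreases rapidly, since $\chi_0(\|x\|)$ is smooth on $\mathbb R^d$. That of $k\ge1$ is $O(t^{-d-k})$, by (A.1) and (A.2) with $\mu=k+\nu$. For $\tilde e$ we may integrate by parts $m$ times without boundary terms, which gives $O(t^{-\nu-m})$. All contributions are $O(t^{-d-1})$. ∎

Fix $R_1\in(R,R_0)$, and suppose that $e$ vanishes beyond $R_1$. Let $\mathcal E$ be a positive combination of $1$, $(s+h)^{-\nu}$ and $(s+h)^{-2\nu}$. A partition of unity at scale $h$ and a dyadic partition of unity give, respectively,

$$|e^{(j)}(s)|\le h^{-j}\mathcal E(s)\ \ (j\le m)\ \Longrightarrow\ \|e\|_*\le Ch^{-\nu-2}\int_0^{R_0}\mathcal E(s)(s+h)^\nu ds, \tag{A.3}$$

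$$|e^{(j)}(s)|\le(s+h)^{-j}\ \ (j\le m)\ \Longrightarrow\ \|e\|_*\le Ch^{-1}. \tag{A.4}$$

Write $X\prec a$ if $(E|X|^p)^{1/p}\le C_{p,\eta}n^\eta a$ for all $p\ge1$ and $\eta>0$. This relation is preserved by products and by maxima of polynomially many terms. Put $\xi_i=(x_i,\epsilon_i)$ and $w(x)=f_0(x/\lambda)$. The field $Y$ has a continuous version whose supremum over a unit cube has all moments. Hence

$$\Lambda:=1+\sup_{\mathrm{supp}\,w}Y^2+\max_i\epsilon_i^2\prec1.$$

We use repeatedly that all $L^p$ norms of a Gaussian polynomial of bounded degree are equivalent.

Let $H$ be a symmetric kernel that may depend on $Y$ and is degenerate given $Y$. Suppose that $|H(\xi_i,\xi_j)|\le\Lambda^2g(x_i,x_j)$, with $g$ symmetric and nonrandom. Then

$$\sum_{i<j}H(\xi_i,\xi_j)\prec ng_2+g_\infty,\qquad g_2^2=\sup_xE\,g(x,x_1)^2,\quad g_\infty=\sup g. \tag{A.5}$$

Indeed, by the randomization and Khinchin inequalities (de la Peña and Giné, 1999, Chapter 3), the moment of order $2p$ of the sum is at most $C_pE(\sum H^2)^p$. Now expand $(\sum g^2)^p$. Each product defines a multigraph with $p$ edges. If a spanning forest has $k$ edges, there are at most $2k$ vertices and the product has mean at most $g_2^{2k}g_\infty^{2(p-k)}$. Summing over the multigraphs proves (A.5).

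Let $\phi$ be a bounded function that vanishes beyond $R_0$. We regard it also as a radial function on $\mathbb R^d$, where norms and convolutions are taken. Define

$$\Delta_{ij}=\tfrac12(Z_i-Z_j)^2-\gamma(r_{ij}),\qquad Q(\phi)=N^{-1/2}\sum_{i<j}\phi(r_{ij})\Delta_{ij}.$$

Given $Y$, this is a $U$-statistic with kernel $H(\xi_1,\xi_2)=\phi(r_{12})\Delta_{12}$. Put $H^1(\xi)=E[H(\xi,\xi_2)\mid Y]$, $H^0=E[H\mid Y]$ and $H^\circ=H-H^1(\xi_1)-H^1(\xi_2)+H^0$. Let $Q^\circ(\phi)=N^{-1/2}\sum_{i<j}H^\circ(\xi_i,\xi_j)$. Finally, define

$$[\phi]^2=\lambda^{-d}\|(\phi\gamma)*w\|_2^2+\lambda^{-d}\sum_{k=0}^2E\|\phi*(wY^k)\|_2^2.$$

By Young's inequality, $[\phi]\le C\|\phi\|_1$.

**Lemma A.2.** *Uniformly in $\phi$,*

$$Q^\circ(\phi)\prec\|\phi\|_2+N^{-1/2}\|\phi\|_\infty,\qquad Q(\phi)-Q^\circ(\phi)\prec\rho[\phi]+\lambda^{-d/2}\|\phi\|_1,$$

$$N^{-1/2}\sum_{i<j}\big(\phi(r_{ij})-E\phi(r_{ij})\big)\prec\|\phi\|_2+N^{-1/2}\|\phi\|_\infty+\rho^{1/2}\|\phi\|_1.$$

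*Proof.* The first bound is (A.5) with $g=C(|\phi|+\lambda^{-d}\|\phi\|_1)$. The third follows in the same way, since its linear part is $n-1$ times a sum of independent centered terms bounded by $C\lambda^{-d}\|\phi\|_1$.

For the second, note that $N^{1/2}(Q-Q^\circ)=(n-1)\sum_i(H^1(\xi_i)-H^0)+\binom n2H^0$. With the convolutions evaluated at $x_i$,

$$\lambda^dH^1(\xi_i)=\tfrac12(Z_i^2+\tau)\,\phi*w-Z_i\,\phi*(wY)+\tfrac12\phi*(wY^2)-(\phi\gamma)*w.$$

Thus $H^1\prec\lambda^{-d}\|\phi\|_1$ and $E(H^1)^2\le C\lambda^{-2d}[\phi]^2$. Since $E[(H^1)^2\mid Y]$ is a nonnegative Gaussian polynomial, it is $\prec\lambda^{-2d}[\phi]^2$. By Rosenthal's inequality given $Y$, the linear part contributes $\prec\rho^{1/2}[\phi]+\lambda^{-d/2}\|\phi\|_1$.

Next, $\lambda^{2d}H^0$ is the centered quadratic form in $Y$ of the symmetric operator $\mathcal TY=w(\phi*w)Y-w\,\phi*(wY)$. The spectral density is bounded, and hence so is the covariance operator $\Sigma$ of $Y$ on $L^2$. The variance of the form is

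$$2\,\mathrm{tr}(\mathcal T\Sigma)^2\le2\|\Sigma\|\,E\|\mathcal TY\|_2^2\le C\lambda^d[\phi]^2.$$

Therefore $N^{-1/2}n^2H^0\prec\rho[\phi]$. ∎

Let $G$ be the centered Gaussian process with covariance $\langle\phi,\phi'\rangle=2\int_0^{R_0}\phi\phi'\gamma^2f_\lambda\,dr$. The next lemma combines the martingale decomposition used by Hall et al. (1994) with the smooth maximum method of Chatterjee (2005).

**Lemma A.3.** *Let $J\le n^C$, and let $\phi_1,\dots,\phi_J$ be bounded in absolute value by $\bar\phi(r)=Cr^{-\nu}1_{[h,R_0]}(r)$. Then, uniformly in $a$,*

$$P\big(\max_kQ^\circ(\phi_k)>a+2\big)\le P\big(\max_kG(\phi_k)>a\big)+o(1),$$

*and the same holds with $Q^\circ$ and $G$ interchanged.*

*Proof.* Let $H_k$ be the kernel of $\phi_k$. The vectors $D_j=\big(N^{-1/2}\sum_{i<j}H_k^\circ(\xi_i,\xi_j)\big)_k$ are martingale differences for $\mathcal F_j=\sigma(Y,\xi_1,\dots,\xi_j)$. Since $\mathrm{Var}[\Delta_{12}\mid x_1,x_2]=2\gamma(r_{12})^2$, we can write $(G(\phi_k))_k$ as a sum of independent Gaussian vectors $G_j$, independent of the data, with covariances $(j-1)N^{-1}E[H_kH_l]$.

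With $\kappa=\log(2J)$, the function $\kappa^{-1}\log\sum_ke^{\kappa y_k}$ exceeds $\max_ky_k$ by at most 1. Compose it with a smooth step from 0 at $a+1$ to 1 at $a+2$. The absolute values of the second and third partial derivatives of the result sum to $O(L^2)$. Replace the $D_j$ by the $G_j$ one at a time, starting from $j=n$, and use Taylor's formula. It then suffices to show that

$$\sum_jE\max_{k,l}\big|E[D_{jk}D_{jl}\mid\mathcal F_{j-1}]-E\,G_{jk}G_{jl}\big|\quad\text{and}\quad\sum_jE\big(|D_j|_\infty^3+|G_j|_\infty^3\big) \tag{A.6}$$

are $O(n^{-c})$.

We have $N\,E[D_{jk}D_{jl}\mid\mathcal F_{j-1}]=\sum_{i,i'<j}\Psi(\xi_i,\xi_{i'})$, where $\Psi$ is the symmetrization of $E[H_k^\circ(\xi,\xi_j)H_l^\circ(\xi',\xi_j)\mid Y]$. This kernel is degenerate. Since $\|\bar\phi\|_2\le C$,

$$|\Psi(\xi_i,\xi_{i'})|\le C\Lambda^2\lambda^{-d}\big(1_{\{r_{ii'}\le2R_0\}}+\lambda^{-d}\big).$$

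By (A.5), the terms with $i\ne i'$ sum to $\prec n\lambda^{-3d/2}$. The terms with $i=i'$ are independent given $Y$, and their sum differs from $(j-1)E[H_k^\circ H_l^\circ\mid Y]$ by $\prec n^{1/2}\lambda^{-d}$. Also $E[H_k^\circ H_l^\circ-H_kH_l\mid Y]\prec\lambda^{-2d}$.

The variable $E[H_kH_l\mid Y]$ is $\lambda^{-2d}$ times the integral of an even quartic polynomial in $Y(x)-Y(y)$ against $(\phi_k\phi_l)(x-y)w(x)w(y)$. The covariance of two such polynomials is at most a constant times the squared covariance of the two increments. As $C_Y\in L^2(\mathbb R^d)$, the variance of $E[H_kH_l\mid Y]$ is $O(\lambda^{-3d})$, and so it differs from its mean by $\prec\lambda^{-3d/2}$. Altogether, the first sum in (A.6) is $\prec\lambda^{-d/2}$.

Given $Y$ and $\xi_j$, the vector $D_j$ is a sum of independent centered vectors. Symmetrization, the sub-Gaussian maximal inequality and Rosenthal's inequality for nonnegative variables give

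$$E|D_j|_\infty^3\prec N^{-3/2}E\Big(\sum_{i<j}\big(\bar\phi(r_{ij})+\lambda^{-d}\big)^2\Big)^{3/2}\le CN^{-3/2}\big(\rho^{3/2}+\rho h^{-\nu}\big).$$

Also $E|G_j|_\infty^3\prec n^{-3/2}$. The second sum in (A.6) is therefore $\prec n^{-1/2}+(Nh^{d-1})^{-1/2}$, and (S6) completes the proof. ∎

### A.1. The spectrum of the estimation error

Put $K_k(z)=z^kK(z)$, $z_{ij}=(r_{ij}-s)/h$ and $\gamma_2(s,r)=\int_0^1(1-v)\gamma''(s+v(r-s))\,dv$. For $s\in[0,R_1]$, define

$$S_k=\sum_{i<j}K_k(z_{ij}),\qquad B_k=h^2\sum_{i<j}K_{k+2}(z_{ij})\gamma_2(s,r_{ij}),\qquad W_k=\sum_{i<j}K_k(z_{ij})\Delta_{ij}.$$

Let $S=(S_{k+l})_{k,l=0,1}$, $B=(B_0,B_1)^T$ and $W=(W_0,W_1)^T$. Whenever $S$ is invertible,

$$\tilde\gamma_h(s)-\gamma(s)=(1,0)\,S^{-1}(B+W). \tag{A.7}$$

Put $N_s=Nh(s+h)^{d-1}$. We have $ES_k=Nh\int K_k(z)f_\lambda(s+hz)\,dz$. Since $s+hz\ge z(s+h)$ for $0\le z\le1$, the least eigenvalue of $ES$ is at least $cN_s$. Moreover,

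$$|(ES)^{(j)}|+h^{-2}|(EB)^{(j)}|\le CN_s(s+h)^{-j},\qquad j\le m. \tag{A.8}$$

For $s\le2h$ this follows by differentiating the kernel. For $s\ge2h$ we differentiate $f_\lambda$ and $\gamma_2$ instead, and (A.8) then holds for every $j$.

Fix smooth functions $\chi$ and $\chi_1$ with values in $[0,1]$, such that $\chi=1$ on $[0,R]$, $\chi=0$ beyond $R_1$, $\chi_1=0$ on $[0,2]$ and $\chi_1=1$ beyond 4. Define

$$e=\chi\,(\tilde\gamma_h-\gamma),\qquad(\zeta_0,\zeta_1)(s)=\chi(s)\chi_1(s/h)\,Nhs^{d-1}\,(1,0)(ES)^{-1}.$$

The $\zeta_k$ vanish for $s\le2h$, and we extend them by zero to $s<0$. They satisfy $|\zeta_k^{(j)}(s)|\le C_js^{-j}$. Also $\zeta_0\to\chi$ and $\zeta_1\to0$, uniformly away from the origin.

For $t<1$ put $\phi_t=0$. For $t\ge1$ put

$$\phi_t(r)=(ht)^{\nu+2}t^\nu\sum_{k=0}^1\int K_k(z)\zeta_k(r-hz)\Omega(t(r-hz))\,dz=\mathrm{Re}\,[\alpha_t(r)e^{itr}],$$

where

$$\alpha_t(r)=(ht)^{\nu+2}\sum_{k=0}^1\int K_k(z)e^{-ithz}\,\zeta_k(r-hz)\,t^\nu\omega(t(r-hz))\,dz.$$

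The amplitude $\alpha_t$ vanishes outside $[h,R_0]$, and $r-hz\asymp r$ wherever the integrand is nonzero. When $ht\ge1$, (S1) allows us to integrate by parts $m+1$ times in $z$. Hence, for all $j$,

$$|\alpha_t^{(j)}(r)|\le C_jM^*(ht)\,r^{-\nu-j},\qquad M^*(v)=\min\{v^{\nu+2},v^{-1}\}. \tag{A.9}$$

Both $|Q(\phi)|$ and $|Q^\circ(\phi)|$ are at most $C\Lambda n^2\|\phi\|_\infty$. For $\phi=\phi_t$ they are therefore $O(\Lambda/n)$ on $t\ge n^4$, and Lipschitz on $[1,n^4]$ with constant $\Lambda n^C$. Up to an error $\prec n^{-1}$, their suprema over $t$ may thus be taken on a grid of polynomial size.

**Lemma A.4.** *W.h.p. $\tilde\gamma_h$ is well defined on $[0,R_1]$. Moreover, $\sup|e|=o_P(1)$ and*

$$\sup_{t>0}\big|t^2\mathcal He(t)-\beta_1\Theta\,Q^\circ(\phi_t)\big|=o_P(1+\Theta).$$

*Proof. Step 1: uniform bounds.* Put $\delta_1(s)=N_s^{-1/2}+n^{-1/2}$ and $\delta_2(s)=N_s^{-1/2}+\lambda^{-d/2}$. By (S6), both are $O(n^{-c})$.

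Apply Lemma A.2 to the indicator of an interval $I\subset[s-h,s+h]$. The centered number of $r_{ij}$ in $I$ is $\prec N_s\delta_1$, and $\sum1_I(r_{ij})\Delta_{ij}\prec N_s\delta_2$. These bounds hold for the suprema over $I$ and $s$ of the corresponding ratios. Indeed, the endpoints can be moved to a grid of mesh $1/N$, and each cell of that grid contains $\prec1$ distances.

The derivative in $s$ of order $j\le m$ of each weight in $S_k$, $h^{-2}B_k$ or $W_k$ is a function of $r_{ij}$ that vanishes outside $[s-h,s+h]$ and has total variation $O(h^{-j})$. It is therefore a signed mixture of indicators of such intervals. For every $\eta>0$ we obtain, w.h.p., for all $s\in[0,R_1]$ and $j\le m$,

$$|(S-ES)^{(j)}|+h^{-2}|(B-EB)^{(j)}|\le n^\eta h^{-j}N_s\delta_1,\qquad|W^{(j)}|\le n^\eta h^{-j}N_s\delta_2. \tag{A.10}$$

For small $\eta$, it follows that $S$ is invertible, that $|(S^{-1})^{(j)}|\le Ch^{-j}/N_s$, and that $\sup|e|\to0$.

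*Step 2: linearization.* By (A.7), $e=e_1+e_2+e_3+e_4$, where

$$e_1=\chi\,\chi_1(s/h)\,(1,0)(ES)^{-1}W,\qquad e_2=\chi\,(1-\chi_1(s/h))\,(1,0)(ES)^{-1}W,$$

$$e_3=\chi\,(1,0)(ES)^{-1}EB,$$

$$e_4=\chi\,(1,0)\big[(ES)^{-1}(B-EB)-S^{-1}(S-ES)(ES)^{-1}(B+W)\big].$$

By (A.8) and (A.4), $\|e_3\|_*\le Ch$. By (A.10) and Lemma A.1,

$$\|e_2\|_*\le Cn^\eta h^{-1}\delta_2(0)=Cn^\eta\big[\Theta h^{1/2}+(\lambda^dh^2)^{-1/2}\big].$$

Leibniz's rule gives $|e_4^{(j)}|\le Cn^{2\eta}h^{-j}\delta_1(\delta_2+h^2)$. Since $h^{-\nu-2}=\Theta N^{1/2}$, (A.3) bounds $\|e_4\|_*$ by $Cn^{2\eta}$ times

$$\Theta\Big[L(Nh^2)^{-1/2}+L(Nh^{d-1})^{-1/2}+(\lambda^dh)^{-1/2}+h^{3/2}+n^{1/2}\lambda^{-d}\Big]+(nh^{d-1})^{-1/2}.$$

By (S6), these three norms are $o(1+\Theta)$ when $\eta$ is small.

By the definition of $\phi_t$, we have $t^2\mathcal He_1(t)=\beta_1\Theta Q(\phi_t)$ for $t\ge1$. The range $t<1$ is covered by $\sup|e|\to0$. It remains to replace $Q$ by $Q^\circ$.

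*Step 3: the nondegenerate part.* We claim that $[\phi_t]\le Ch^{\nu+1}$.

At frequencies of norm $u$, the Fourier transforms of $\phi_t$ and $\phi_t\gamma$ are bounded by

$$CM^*(ht)\,t^{-\nu}(1+|t-u|)^{-1}. \tag{A.11}$$

For $u\ge t/2$, this follows from (A.1), (A.9) and (A.2) with $\mu=0$. For $u<t/2$, write $\Omega(ur)=Ee^{iur\vartheta_1}$ and use (A.2) with $\mu=\nu$.

For $k=0,1,2$, let $\mu_k$ be the average over rotations of the measure with density $(2\pi\lambda)^{-d}E|\widehat{wY^k}|^2$. Its Fourier transform is $\bar f_1(r/\lambda)$ multiplied by $1$, $C_Y(r)$ or $C_Y(0)^2+2C_Y(r)^2$, respectively. Each derivative of these functions on $[0,R_0]$ is bounded uniformly in $n$.

Take a smooth radial function $\chi_2$ supported in the ball of radius $R$, with $\hat\chi_2\ge0$ everywhere and $\hat\chi_2\ge1$ on the unit ball. Lemma A.1, applied to $\chi_2\hat\mu_k$, gives $(\hat\chi_2*\mu_k)(y)\le C(1+\|y\|)^{-d-1}$. Integrating over $j-1\le\|y\|\le j+2$, we get

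$$\mu_k\{j\le\|y\|\le j+1\}\le C(1+j)^{-2}.$$

By Plancherel's identity and (A.11),

$$[\phi_t]^2\le CM^*(ht)^2t^{-2\nu}\sum_{j\ge0}(1+j)^{-2}(1+|t-j|)^{-2}\le CM^*(ht)^2t^{-2\nu-2}.$$

The claim follows because $M^*(v)\le v^{\nu+1}$. Lemma A.2 and the grid reduction now give

$$\Theta\sup_t|Q(\phi_t)-Q^\circ(\phi_t)|\prec(\lambda^dh^2)^{-1/2}+\Theta\lambda^{-d/2},$$

which completes the proof. ∎

### A.2. Extremes of the spectrum

Put $X(t)=Q^\circ(\phi_t)$. Let $p$ be a fixed probability density in the Schwartz class, with characteristic function $\psi$, and define

$$X_p(u)=\int p(t-u)X(t)\,dt,\qquad\sigma_p^2=\beta^2M_K^2\int_0^\infty\chi^2\gamma^2|\psi|^2dr.$$

Let $M(v)=v_+^{\nu+2}\hat K(v)$, and choose $v_0>0$ with $|M(v_0)|=M_K$. By (S1), $|M|\le CM^*$ on $(0,\infty)$, so $M$ is uniformly continuous.

**Lemma A.5.** *W.h.p. $\sup|X|\le C\sqrt L$. Moreover, both $\sup_{u\ge0}X_p(u)$ and $\sup_{u\ge v_0/h}X_p(u)$ equal $(\sigma_p+o_P(1))\sqrt{2L}$.*

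*Proof.* By (A.9), the variances of the $G(\phi_t)$ are bounded. The first assertion follows from the grid reduction, Lemma A.3 and a union bound.

Next, uniformly in $t\in\mathbb R$,

$$r^\nu\phi_t(r)-\beta M(ht)\chi(r)\cos(tr-\pi\nu/2)\to0\quad\text{in }L^2\big((0,R_0),dr\big).$$

Indeed, both terms vanish for $t\le0$ and are bounded by $CM^*(ht)$ for $t>0$. For $r\ge\eta$ and $\eta\le ht\le1/\eta$, the convergence is uniform, by (A.1) and the limits of $\zeta_0$ and $\zeta_1$.

Write $X_p(u)=Q^\circ(\phi_{p,u})$, where $\phi_{p,u}=\int p(t-u)\phi_t\,dt$. By the uniform continuity of $M$, the function $r^\nu\phi_{p,u}$ is approximated in $L^2$, uniformly in $u$, by $\beta M(hu)\chi\,\mathrm{Re}[\psi e^{i(ur-\pi\nu/2)}]$. Therefore, uniformly in $u,v\ge0$,

$$\langle\phi_{p,u},\phi_{p,v}\rangle=\beta^2M(hu)M(hv)\int_0^\infty\chi^2\gamma^2|\psi|^2\cos((u-v)r)\,dr+o(1). \tag{A.12}$$

The omitted term has frequency $u+v$. It is small by the Riemann–Lebesgue lemma when $u+v\ge h^{-1/2}$, and because $M(hu)\to0$ otherwise.

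For the upper bound, fix $\eta>0$. Since $|X_p'|\le C\sup|X|$, restricting $u$ to $\eta\mathbb Z$ costs at most $C\eta\sqrt L$ w.h.p. The range $u\ge2n^4$ contributes $o_P(1)$. By Lemma A.3, we may pass to $G$ on the remaining points.

There are $O(\eta^{-2}h^{-1})$ points with $u\le1/(\eta h)$, and their variances are at most $\sigma_p^2+o(1)$. The others are polynomially many and have variances at most $C\eta^2+o(1)$. A union bound gives the upper estimate $(\sigma_p+C\eta)\sqrt{2L}$ w.h.p.

For the lower bound, take the points $u=v_0/h+jD$ with $0\le j\le\eta'/(hD)$. By (A.12), if $\eta'$ is small and $D$ is large, their variances are eventually at least $(1-\eta)\sigma_p^2$ and their correlations at most $\eta$. Compare the standardized variables with equicorrelated ones by Slepian's inequality. This shows that the Gaussian maximum is w.h.p. at least $(1-2\eta)\sigma_p\sqrt{2L}$. Lemma A.3 transfers the bound to $X_p$. ∎

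### A.3. Proof of Theorem 3.1

Put $y(t)=t^2\mathcal He(t)$ for $t>0$, and $y(t)=0$ otherwise. Let $\kappa_n=(\theta^*/\theta_n)^{1/2}$. By (3),

$$\beta_1\beta M_K\Theta\sqrt{2V(R)L}=b\kappa_n.$$

Lemmas A.4 and A.5 show that w.h.p. $\sup|y|\le C(1+\kappa_n)$. They also show that, for each fixed Schwartz density $p$,

$$\sup_u\int p(t-u)y(t)\,dt=b\kappa_n\Big(\frac1{V(R)}\int_0^\infty\chi^2\gamma^2|\psi|^2dr\Big)^{1/2}+o_P(1+\kappa_n), \tag{A.13}$$

where the supremum may be taken over $u\ge0$ or over $u\ge v_0/h$. For $0\le s\le R$ we have

$$\tilde\gamma_h(s)=\tau+C_Y(0)-\tilde C(s),\qquad\tilde C(s)=\int_0^\infty\Omega(st)\,(F-\mathcal He)(t)\,dt. \tag{A.14}$$

*Proof of* (b). Here $\liminf\kappa_n>1$. By the theorem of Boas and Kac (1945), a characteristic function vanishing outside $[-R,R]$ is that of a density $|q_0|^2$, where $q_0$ is the Fourier transform of an $L^2$ function supported in $[-R/2,R/2]$. We may approximate the latter by a smooth function supported in $(-R/2,R/2)$ and renormalize.

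In this way we find a Schwartz density $p=|q_0|^2$ for which the ratio in (A.13) is as close to 1 as we wish. Hence w.h.p. there is $u\ge v_0/h$ with

$$\int p(t-u)y(t)\,dt\ge b+c\kappa_n.$$

Define $q(t)=(t/u)^2\,[q_0(t-u)+q_0(-t-u)]$. As $u\to\infty$, the difference $u^2t^{-2}|q(t)|^21_{\{t>0\}}-p(t-u)$ tends to zero in $L^1$. Since $t^2F(t)$ is bounded and tends to $b$,

$$u^2\int_0^\infty|q|^2(F-\mathcal He)\,dt\le-c\kappa_n+o(\kappa_n)<0.$$

The function $q$ is even, entire of exponential type less than $R/2$, rapidly decreasing on $\mathbb R$ and zero at the origin. By the Paley–Wiener theorem, $q(\|\cdot\|)$ is the Fourier transform of a smooth function $\varphi$ on $\mathbb R^d$ with integral zero, supported in a ball of radius less than $R/2$. By (A.14),

$$\iint\tilde\gamma_h(\|x-x'\|)\varphi(x)\overline{\varphi(x')}\,dx\,dx'=-\int_0^\infty|q|^2(F-\mathcal He)\,dt>0.$$

The left side stays positive when $\varphi$ is replaced by one of its real and imaginary parts. Approximate that integral by Riemann sums, centering the weights so that they add to zero. The centering and the diagonal terms are negligible in the limit, so a sufficiently fine sum violates (1).

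*Proof of* (a). Here $\limsup\kappa_n<1$. Choose $\delta>0$ and $\kappa<1$ such that

$$\limsup\kappa_n\big(V(R+\delta)/V(R)\big)^{1/2}<\kappa.$$

Let $\mathcal P$ be the class of nonnegative functions on $\mathbb R$ of the form $P(t)=\int\Omega(rt)\,\mu(dr)$, where $\mu$ is a finite signed measure on $[0,R]$. Each $P$ is even, has bounded derivatives of all orders, and has Fourier transform supported in $[-R,R]$. We show that w.h.p.

$$\int_0^\infty P\,\mathcal He\,dt\le\int_0^\infty PF\,dt\quad\text{for all }P\in\mathcal P. \tag{A.15}$$

*Step 1: a weighted norm.* Put $I_P(u)=\int P(u+t)(1+t^2)^{-1}dt$. Each $P$ is reproduced by convolution with a fixed Schwartz function, so $\sup_{|t|\le1}P\le CI_P(0)$. A small fixed neighborhood of 0 therefore contributes at most half of $I_P(0)$. Outside it, $F(t)\ge c(1+t^2)^{-1}$ by (S2). Hence

$$I_P(0)\le C\int_0^\infty PF\,dt. \tag{A.16}$$

*Step 2: localization.* Fix a Schwartz density $k$ whose Fourier transform vanishes outside $[-\delta,\delta]$. Consider the functions

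$$q(t)=P(u+t)k(t)/I_P(u),\qquad P\in\mathcal P\setminus\{0\},\quad u\in\mathbb R.$$

They are nonnegative Schwartz functions with Fourier transforms supported in $[-R-\delta,R+\delta]$, and $\int(1+t^2)q\,dt\le C$. Bernstein's inequality gives $\int|q'|\le C$. Thus they form a totally bounded subset of $L^1$, which does not depend on $n$.

Given $\eta>0$, choose a finite $\eta$-net in this set and apply (A.13) to each of its elements, normalized to a density. Since $\sup|y|\le C$ w.h.p., we obtain w.h.p., simultaneously for all $P\in\mathcal P$ and $u\ge0$,

$$\int P(t)k(t-u)y(t)\,dt\le\kappa b\int P(t)k(t-u)\,dt+C\eta I_P(u).$$

*Step 3: summation over frequencies.* For $T\ge2$, multiply the last inequality by $u^{-2}$ and integrate over $u\ge T$. Put $\varpi(t)=\int_T^\infty k(t-u)u^{-2}du$. Since $\int(1+u^2)^{-1}I_P(u)\,du\le CI_P(0)$, we get

$$\int Py\varpi\,dt\le\kappa b\int P\varpi\,dt+C\eta I_P(0). \tag{A.17}$$

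The rapid decay of $k$ gives

$$|t^2\varpi(t)-1|\le\frac CT\ \ (t\ge2T),\qquad t^2\varpi(t)\le1+\frac CT\ \ (t\ge T/2),\qquad\varpi(t)\le\frac C{T(1+t^2)}\ \ (t\le T/2).$$

Fix $T$ large in terms of $\eta$. The last two bounds and $t^2F\to b$ give

$$b\int P\varpi\,dt\le\int_0^\infty PF\,dt+\eta I_P(0).$$

Since $\sup|e|=o_P(1)$, we have $\sup_{t\le2T}|\mathcal He|=o_P(1)$. With the first bound on $\varpi$, this gives w.h.p., for all $P$,

$$\Big|\int_0^\infty P\,\mathcal He\,dt-\int Py\varpi\,dt\Big|\le\eta I_P(0).$$

Together with (A.16) and (A.17), these estimates yield $\int_0^\infty P\,\mathcal He\le(\kappa+C\eta)\int_0^\infty PF$, with $C$ independent of $\eta$. Taking $\eta$ small proves (A.15).

*Step 4: extension.* The functions $\int\Omega(st)\,\Pi(dt)$, with $\Pi$ a finite positive measure on $[0,\infty)$, form a convex cone in $C[0,R]$. The cone is closed, because uniform convergence near 0 makes the measures tight, as in Lévy's continuity theorem.

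If $\tilde C$ were outside this cone, the Hahn–Banach theorem would give a signed measure $\mu$ on $[0,R]$ with $P\ge0$ and $\int\tilde C\,d\mu<0$. This contradicts (A.14) and (A.15). Hence, w.h.p., there is $\Pi$ such that

$$\tilde\gamma_h(s)=\tilde\gamma_h(0)+\int(1-\Omega(st))\,\Pi(dt),\qquad0\le s\le R.$$

The right side satisfies (1) on all of $\mathbb R^d$, provided that $\tilde\gamma_h(0)\ge0$.

*Step 5: the intercept.* If $\tau>0$, then $\tilde\gamma_h(0)\to\tau$ by Lemma A.4. If $\tau=0$, it suffices to prove (4), since $Nh^{d+2}\to\infty$ in case (a). By (A.10),

$$\frac{S_k(0)}{Nh^d}\to c_k,\qquad\frac{B_k(0)}{Nh^{d+2}}\to\tfrac12\gamma''(0)c_{k+2}\quad\text{in probability}.$$

Given the locations, for two pairs at distances at most $h$,

$$\mathrm{Cov}[\Delta_{ij},\Delta_{i'j'}]=\tfrac12\mathrm{Cov}[Z_i-Z_j,Z_{i'}-Z_{j'}]^2\le Ch^2.$$

Let $f$ be the spectral density of $Y$, so that $f(v)\le C(1+\|v\|)^{-d-1}$. By Plancherel's identity, the integral of this covariance over all translations of one pair is at most $Ch^2\int\|v\|^2f(v)^2dv\le Ch^2$. Counting identical, overlapping and disjoint pairs, we find

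$$E\,W_k(0)^2\le Ch^2\big[Nh^d+(Nh^d)^2(n^{-1}+\lambda^{-d})\big]=o\big((Nh^{d+2})^2\big).$$

Substitution in (A.7) proves (4) and completes the proof. ∎

### A.4. Proof of Theorem 3.6

Almost surely the distances $r_{ij}$ are distinct, and no two of them differ by exactly $2h$. Suppose that $\tilde\gamma_h$ is well defined on $[0,R]$. It is then Lipschitz there, and the smallest distance $r_*$ is less than $h$. Put $s_0=r_*+h<R$. We first show that the $k$th derivative of $\tilde\gamma_h$ almost surely jumps at $s_0$.

Near $s_0$ all the weights in (2) are analytic in $s$, except the weight $w_*(s)$ of the closest pair. That weight is $(s_0-s)_+^k$ times a positive analytic function. Delete this pair, and let $S_-$ and $\tilde\gamma_-$ be the resulting matrix and estimator. Let $\varepsilon_*(s)$ be the residual of the deleted pair from the fitted line, and put $v=(1,(r_*-s)/h)^T$. Since $S_-(s_0)=S(s_0)$ is invertible, all these objects are analytic near $s_0$. The Sherman–Morrison formula gives

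$$\tilde\gamma_h=\tilde\gamma_-+\frac{w_*\,(1,0)S_-^{-1}v}{1+w_*\,v^TS_-^{-1}v}\,\varepsilon_*.$$

It suffices to show that neither $(1,0)S_-^{-1}v$ nor $\varepsilon_*$ vanishes at $s_0$.

The first equals $(S_1+S_2)/\det S$. Its numerator is $\sum K(z_{ij})z_{ij}(z_{ij}+1)$, where $z_{ij}=(r_{ij}-r_*)/h-1$. Dilate all the locations by a factor $a$. For each nonempty set of pairs with positive weight, the numerator is a polynomial in $a$ whose leading coefficient is a nonzero multiple of $\sum(r_{ij}-r_*)^{2k+2}$. It therefore vanishes for only finitely many $a$. Using polar coordinates in $\mathbb R^{nd}$, we conclude that it is almost surely nonzero.

Given the locations, $\varepsilon_*(s_0)$ is a quadratic polynomial in the data. The product of the two observations of the closest pair has coefficient $-1$ in it. By (S2) the data have a joint density, so $\varepsilon_*(s_0)\ne0$ almost surely. This establishes the jump.

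Suppose now that $\tilde\gamma_h$ agrees on $(0,R]$ with a continuous $g$ satisfying (1). We adapt the smoothness argument of Schoenberg (1938). Replace each point in (1) by a shrinking cluster of many points that share its weight equally. This shows that $g-g(0+)$ also satisfies (1). By the Lévy–Khinchin formula,

$$g(s)-g(0+)=a_0s^2+\int_0^\infty(1-\Omega(st))\,\Pi(dt),$$

with $a_0\ge0$, $\Pi\ge0$ and $\int\min\{1,t^2\}\,\Pi(dt)<\infty$.

The hypothesis on $k$ forces $d\ge2$, so $1-\Omega(x)\ge c$ for $x\ge1$. The Lipschitz bound at the origin then gives $\Pi[T,\infty)=O(1/T)$. By (A.1), $|t^j\Omega^{(j)}(st)|\le Cs^{-\nu}t^{j-\nu}$, and $j-\nu<1$ for $j\le k$. We may therefore differentiate $k$ times under the integral, and $g^{(k)}$ is continuous on $(0,\infty)$. This contradicts the jump at $s_0$. ∎
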